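# How Far Can Balanced Clustering Oscillate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In balanced clustering, every cluster has between $\ell$ and $L$ points and every point belongs to $p$ clusters. Dick et al. showed that the optimal cost $\mathrm{OPT}(k)$ can have arbitrarily many local maxima as a function of the number of clusters, for $k$-median, $k$-means and $k$-center alike. We ask how high these maxima can be. For $k$-median we prove that $\mathrm{OPT}(k)\le \mathrm{OPT}(a)+\mathrm{OPT}(b)$ whenever $a<k<b$, and that $\mathrm{OPT}$ is within a factor 2 of a convex function. Both bounds are tight for every $p$. Moreover, the logarithmic heights of all local maxima sum to at most $2\pi^2/3$, so the largest possible number of maxima of relative height $\epsilon$ is $\Theta(1/\epsilon)$. Similar bounds hold for $k$-means, whereas $k$-center can follow any sequence of values in $[1,2]$. Our proofs give a bi-point rounding algorithm that violates no balance or replication constraint. They also give a single nested family of centers that is within a constant factor of optimal for every feasible $k$.

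## 1 Introduction

**Motivation and Overview:** Dick, Li, Pillutla, White, Balcan and Smola [5] distribute a dataset over $k$ machines by clustering it. They bound the cluster sizes from both sides, so that no machine is idle or overloaded, and they store each point on $p$ machines in case some fail. Under these constraints an extra machine can make the clustering worse, because it has to be given enough data. They prove that the optimal cost can have any number of local maxima in $k$, and they identify this behavior as an obstacle to algorithm design.

Their theorem counts the maxima but leaves their size open. All distances in their construction are 1 or 2, so its oscillations are small by design. In a general metric one might expect far worse. For example, $k-1$ and $k+1$ clusters might both fit the data well while every $k$-clustering sends some point very far away. If so, a solution for one number of machines would say nothing about the next, and a system could not be resized without starting over.

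We show that this never happens. We also show that the three objectives, which are indistinguishable by the number of their local maxima, differ sharply once heights are taken into account.

**Our Contributions:** Fix the data, the size bounds and the replication factor, and let $\mathrm{OPT}(k)$ be the optimal cost with exactly $k$ centers.

- **Changing the number of clusters:** Given two balanced clusterings, we compute one of every intermediate size, satisfying all constraints exactly (Section 2). For $k$-median, the cost can be made at most twice the linear interpolation of the two input costs. To our knowledge, this is the first bi-point rounding for two-sided size bounds, with or without replication.

- **Height of a local maximum:** The $k$-median curve satisfies $\mathrm{OPT}(k)\le\mathrm{OPT}(a)+\mathrm{OPT}(b)$ for $a<k<b$ and is within a factor 2 of its lower convex envelope. The $k$-means curve is within a factor 5 of its envelope. For $k$-center without replication, $\mathrm{OPT}(k)\le 2\max\{\mathrm{OPT}(a),\mathrm{OPT}(b)\}$ (Section 3).

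- **Total oscillation:** For $k$-median and $k$-means, the logarithmic heights of all local maxima sum to at most an absolute constant, whatever the instance (Section 4).

- **Extremal instances:** The $k$-median bounds on a single maximum are tight, already on trees, and every positive convex sequence occurs in a $k$-median curve. This characterizes the possible curves up to the optimal factor 2. For $k$-center, every sequence in $[1,2]$ occurs, so its total oscillation is unbounded (Section 5).

- **Elastic clustering:** There is one ordering of centers in which every prefix of feasible length supports a balanced clustering within a factor 8 of optimal for $k$-median or $k$-center, and 64 for $k$-means (Section 6).

**Related Work:** The closest work is Section 4 of [5]. We know of no earlier upper bound on the oscillation it exhibits.

Jain and Vazirani [7] introduced bi-point rounding for unconstrained $k$-median, with loss 2. Swamy and Shmoys [12] extended it to replication without size bounds. The algorithm of Chuzhoy and Rabani [4] handles capacities but exceeds them by a constant factor, as does the method of Gupta, Grover and Dabas [6] for combining lower- and upper-bounded solutions. Without size bounds, approximate convexity also follows from the constant integrality gap of the standard LP. With them, that gap is unbounded [9].

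For $k$-median with $p=1$ and upper bounds only, Li [9, Theorem 1.2] moves one solution onto a subset of the centers of another, with the same cost bound as our Step 3. Cheng, Mo and Ding [1] use projection and greedy deletion of centers under upper bounds for general powers of the distance. In those settings the curve is monotone. Bounding its oscillation requires *adding* centers while maintaining lower bounds, and replication requires keeping the copies of each point apart. Our argument does both, using the dual of a matching where Li uses a forest-supported transport plan.

Nested near-optimal centers were introduced by Mettu and Plaxton [11]. Section 6 uses the doubling scheme of Chrobak et al. [3] and Lin et al. [10], which gives ratio 8 for unconstrained $k$-median. Slightly better ratios are known in that case [2].

## 2 Changing the Number of Clusters

This section gives the algorithm behind all of our upper bounds.

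An instance is a set $V$ of $n$ points, a metric $d$, and integers $p\ge1$ and $1\le\ell\le L$. As in [5], distinct points may be at distance 0. Our $\ell$ and $L$ count points, and correspond to $n\ell$ and $nL$ there.

An *assignment* to a set of labels gives each point $p$ distinct labels. The points that carry a label form its *cluster*, and their number is its *load*. The assignment is *balanced* if every load lies in $[\ell,L]$. A *balanced clustering* is a balanced assignment whose labels, called centers, are distinct points of $V$. Under *soft capacities*, several centers may share a point. Our results hold in both versions unless stated otherwise.

Let $\|\mathcal C\|$ be the $z$-norm of the $pn$ distances from the points to their centers in $\mathcal C$. The $k$-median objective is $\|\mathcal C\|$ with $z=1$, the $k$-means objective is $\|\mathcal C\|^2$ with $z=2$, and the $k$-center objective is $\|\mathcal C\|$ with $z=\infty$. Let $K$ be the set of $k$ for which a balanced clustering with exactly $k$ centers exists.

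**Theorem 1.** *Let $\mathcal A$ and $\mathcal B$ be balanced clusterings with $a$ and $b$ centers, where $a<b$ or $a>b$. In polynomial time, Algorithm 1 computes a balanced clustering $\mathcal C_k$ with exactly $k$ centers for every $k$ from $a$ to $b$. The center sets are nested, $\mathcal C_a=\mathcal A$, and $\|\mathcal C_k\|\le\|\mathcal A\|+2\|\mathcal B\|$. For $z\in\{1,2\}$ and $\theta=\frac{k-a}{b-a}$,*
$$\|\mathcal C_k\|^z\le(1-\theta)\|\mathcal A\|^z+\theta\big(\|\mathcal A\|+2\|\mathcal B\|\big)^z .$$

Opening a center takes points from other clusters. These may drop below $\ell$ and have to take points in turn, so the repairs can run through the whole instance. We steer them along a minimum-cost matching between the two center sets. The dual variables of the matching then make the cost of any chain of repairs telescope.

Let $\mathcal S$ be the input with fewer centers and $\mathcal T$ the other one. Their center sets are $S$ and $T$, which we treat as disjoint sets of labels until the end of the section.

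> **Algorithm 1: Resizing a balanced clustering**
>
> 1. Find a minimum-cost injection $\pi:S\to T$, and let $N=T\setminus\pi(S)$.
> 2. If $\mathcal A=\mathcal S$, open the centers in $N$. Refill each underloaded $i\in S$ from the cluster of $\pi(i)$.
> 3. If $\mathcal A=\mathcal T$, close the centers in $N$. Move displaced and excess points along $\pi$.
> 4. Pass from $\mathcal A$ to the result one center at a time, using a path decomposition.

**Step 1: Matching.** For each point $v$, pair its $p$ centers in $\mathcal S$ arbitrarily with its $p$ centers in $\mathcal T$. Each pair is a *copy* $e=(v,i_e,j_e)$ of $v$, with $i_e\in S$ and $j_e\in T$. We build assignments by labeling the copies.

For now, let $c_{ij}\ge0$ be arbitrary costs on $S\times T$, and put $W=\sum_e c_{i_ej_e}$. Let $\pi$ minimize $\sum_i c_{i\pi(i)}$ over all injections. By LP duality for bipartite matching, there are numbers $u_i$ and $w_j$ such that
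$$u_i-w_j\le c_{ij}\ \text{ with equality if } j=\pi(i),\qquad w_j\ge0\ \text{ with equality if } j\in N. \tag{1}$$
In particular, $u_i=c_{i\pi(i)}+w_{\pi(i)}\ge0$. Below, $n_i$ denotes the current load of label $i$, and $x^+=\max\{x,0\}$.

**Step 2: Opening centers.**

**Lemma 2.** *There is a labeling $\sigma$ of the copies that is a balanced assignment to $S\cup N$ and has the following properties.*

*(a) If $j_e\in N$, then $\sigma(e)=j_e$. Otherwise $\sigma(e)\in\{i_e,\pi^{-1}(j_e)\}$.*

*(b) $\sum_{e:\,j_e\notin N}c_{\sigma(e)j_e}\le W$.*

*Proof.* Start from $\sigma(e)=i_e$. First give every copy with $j_e\in N$ the label $j_e$. Then repeat the following while some $i\in S$ has load below $\ell$. The $\mathcal T$-cluster of $\pi(i)$ has at least $\ell$ points, so one of them does not carry the label $i$. Take the copy $e$ of that point with $j_e=\pi(i)$, and relabel it $i$.

In this loop a copy $e$ can only receive the label $\pi^{-1}(j_e)$, so the loop ends within $pn$ rounds. The labels of each point stay distinct. Each label in $N$ has its load from $\mathcal T$. A load in $S$ increases only when it is below $\ell$, so it never exceeds $L$. The result is therefore balanced and satisfies (a).

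For (b), consider
$$\Phi=\sum_{e:\,\sigma(e)\in S}c_{\sigma(e)j_e}+\sum_{i\in S}u_i(\ell-n_i)^+,$$
which initially equals $W$. When a copy changes from $i$ to $j\in N$, the first sum drops by $c_{ij}\ge u_i$ and the second rises by at most $u_i$.

When a copy with $j_e=j=\pi(i)$ changes from $i'$ to $i$, (1) shows that the first sum changes by
$$c_{ij}-c_{i'j}\le(u_i-w_j)-(u_{i'}-w_j)=u_i-u_{i'}.$$
Since $i$ was underloaded, the second sum changes by at most $u_{i'}-u_i$. Hence $\Phi$ never increases. ∎

**Step 3: Closing centers.**

**Lemma 3.** *There is a labeling $\tau$ of the copies that is a balanced assignment to $\pi(S)$ and satisfies $\sum_e c_{i_e\tau(e)}\le W$.*

*Proof.* Start from $\tau(e)=j_e$, and say that $e$ is *home* if $\tau(e)=\pi(i_e)$. To *send* a copy $e$ home, give it the label $\pi(i_e)$. If another copy of the same point already has that label, then that copy is not home, because $\pi$ is injective. Send it home too, and continue until the labels of the point are distinct. If $e$ had label $j$, the net effect is to decrease $n_j$ by one and to increase $n_{j'}$ by one for some $j'\in\pi(S)$, possibly $j'=j$.

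While some copy is not home and its label is in $N$ or has load above $L$, send that copy home. A copy that is home never moves, so there are at most $pn$ moves.

At the end, the labels in $N$ are unused. No label $\pi(i)$ has load above $L$, since at most $L$ copies have $i_e=i$ and any other copy with that label is not home. A load in $\pi(S)$ decreases only when it exceeds $L$, so it stays at least $\ell$. The result is therefore balanced.

For the cost, consider
$$\Psi=\sum_e c_{i_e\tau(e)}+\sum_{j\in T}w_j(n_j-L)^+,$$
which initially equals $W$. By (1), moving a copy from $j_1$ to its home $j_2$ changes the first sum by at most $w_{j_1}-w_{j_2}$. A whole chain therefore changes it by at most $w_j-w_{j'}$. The second sum changes by at most $w_{j'}-w_j$, because either $j$ was overloaded or $w_j=0$. Hence $\Psi$ never increases. ∎

**Step 4: Interpolation.** Once the center sets are nested, we can use a path decomposition of the kind familiar from capacitated facility location [8].

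**Lemma 4.** *Let $f$ and $f'$ be balanced assignments to label sets $C\subset C'$, with $|C'\setminus C|=s\ge1$. Give every point–label pair an arbitrary cost. There are balanced assignments $f=f_0,f_1,\dots,f_s=f'$ to nested label sets of sizes $|C|,\dots,|C|+s$ such that $f_t(v)\subseteq f(v)\cup f'(v)$ for all $v$, and*
$$\mathrm{cost}(f_t)\le\big(1-\tfrac ts\big)\mathrm{cost}(f)+\tfrac ts\,\mathrm{cost}(f').$$
*Along the whole sequence, each point exchanges a label at most $p$ times.*

*Proof.* For each $v$, pair $f(v)\setminus f'(v)$ with $f'(v)\setminus f(v)$, and draw an arc $i\to j$ for each pair. *Performing* the arc replaces $i$ by $j$ among the labels of $v$. Performing any set of arcs leaves each point with $p$ distinct labels.

Decompose the arcs into cycles and paths, where each path starts at a label whose load is larger in $f$ and ends at one whose load is larger in $f'$. The labels in $C'\setminus C$ have no outgoing arcs, so they occur only at the ends of paths. Let $P_1,\dots,P_s$ be the groups of paths ending at these $s$ labels, and let $P_0$ contain the remaining paths and the cycles.

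After any union of groups is performed, each label in $C$ has a load between its loads in $f$ and $f'$. Each new label has its load in $f'$ if its group was performed, and is unused otherwise.

Let $\delta_r$ be the change in cost caused by $P_r$, and order the groups so that $\delta_1\le\dots\le\delta_s$. For $0<t<s$, obtain $f_t$ by performing $P_1,\dots,P_t$, together with $P_0$ if $\delta_0<0$. The change in cost is
$$\min\{\delta_0,0\}+\sum_{r=1}^t\delta_r\le\frac ts\sum_{r=0}^s\delta_r.$$
No arc is ever undone, which gives the last claim. ∎

*Proof of Theorem 1.* Let $R=\|\mathcal S\|+\|\mathcal T\|$. For $z\in\{1,2\}$, take $c_{ij}=d(i,j)^z$. The triangle and Minkowski inequalities give $W\le R^z$. For $z=\infty$, take $c_{ij}=0$ if $d(i,j)\le R$ and $c_{ij}=1$ otherwise, so that $W=0$. In each case, if a list of pairs has total $c$-cost at most $W$, then its distances have $z$-norm at most $R$.

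Unless capacities are soft, the centers in $S\cup N$ must be distinct points. If some $j\in N$ is the same point as some $i\in S$, redefine $\pi(i)=j$. Since $c_{ij}=0$, the injection remains optimal. Each such change matches one more center to its own location, so after at most $|S|$ changes no coincidence remains.

Suppose $\mathcal A=\mathcal S$. From $d(v,\sigma(e))\le d(v,j_e)+d(j_e,\sigma(e))$, the clustering of Lemma 2 has norm at most $\|\mathcal T\|+R$. Suppose instead that $\mathcal A=\mathcal T$. From $d(v,\tau(e))\le d(v,i_e)+d(i_e,\tau(e))$, the clustering of Lemma 3 has norm at most $\|\mathcal S\|+R$.

In both cases we have a balanced clustering with $b$ centers and norm at most $\|\mathcal A\|+2\|\mathcal B\|$, whose center set contains or is contained in that of $\mathcal A$. Apply Lemma 4 to the two. For $z\in\{1,2\}$, use the costs $d(v,i)^z$. For $z=\infty$, the inclusion $f_t(v)\subseteq f(v)\cup f'(v)$ gives the bound. ∎

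## 3 Height of a Local Maximum

Theorem 1 lets us reach an intermediate $k$ from either side. Taking the cheaper side bounds the height of any one maximum.

**Theorem 5.** *Let $a<k<b$ with $a,b\in K$. Put $\theta=\frac{k-a}{b-a}$, $A=\mathrm{OPT}(a)$, $B=\mathrm{OPT}(b)$ and $E=(1-\theta)A+\theta B$. Then $k\in K$, and the following hold.*

*(a) For $k$-median, $\mathrm{OPT}(k)\le\min\{A+2\theta B,\ B+2(1-\theta)A\}\le\min\{A+B,\ 2E\}$.*

*(b) For $k$-means, $\mathrm{OPT}(k)\le\min\{A+B+3\sqrt{AB},\ 5E\}$.*

*(c) For $k$-center, $\mathrm{OPT}(k)\le\max\{A,B\}+2\min\{A,B\}$. If $p=1$ or capacities are soft, then also $\mathrm{OPT}(k)\le2\max\{A,B\}$.*

*Proof.* Feasibility and the first inequalities of (a) and (c) are Theorem 1, applied in both directions. For the rest of (a), use the first term of the minimum if $\theta\le\frac12$ and the second otherwise.

For (b), put $\alpha=\sqrt A$ and $\beta=\sqrt B$. Theorem 1 bounds $\mathrm{OPT}(k)$ by both
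$$X(\theta)=\alpha^2+4\theta\beta(\alpha+\beta)\qquad\text{and}\qquad Y(\theta)=\beta^2+4(1-\theta)\alpha(\alpha+\beta).$$
We may assume $\alpha+\beta>0$. The function $X$ is nondecreasing and $Y$ is nonincreasing. They meet at $\theta^*=\frac{3\alpha+\beta}{4(\alpha+\beta)}$ with common value $\alpha^2+3\alpha\beta+\beta^2$, which proves the first bound.

At $\theta^*$ we have $E=(\alpha+\beta)^2/4$, and the common value is $(\alpha+\beta)^2+\alpha\beta\le5E$. Also $X=E$ at $\theta=0$ and $Y=E$ at $\theta=1$. All three functions are affine in $\theta$, so $X\le5E$ on $[0,\theta^*]$ and $Y\le5E$ on $[\theta^*,1]$.

For the last claim of (c), let $S_i$ and $T_j$ be the clusters of optimal solutions with $a$ and $b$ centers. Put $c_{ij}=0$ if $S_i\cap T_j\ne\emptyset$ and $c_{ij}=1$ otherwise, so that $W=0$. Lemmas 2 and 4 give a balanced assignment to $S$ and $k-a$ labels of $N$. We choose a new location for each label.

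- The cluster of $j\in N$ lies in $T_j$. Place its center at a point of $T_j$.
- If $c_{i\pi(i)}=0$, the cluster of $i$ lies in $S_i\cup T_{\pi(i)}$. Place its center at a point of $S_i\cap T_{\pi(i)}$.
- If $c_{i\pi(i)}=1$, Lemma 2 shows that the cluster of $i$ lies in $S_i$. Place its center at a point of $S_i$.

Each point shares a cluster of one of the two optimal solutions with each of its new centers. The radius is therefore at most $2\max\{A,B\}$, which settles soft capacities.

If $p=1$, the $S_i$ are disjoint and so are the $T_j$. Two locations could then coincide only for some $i\in S$ and $j\in N$. If $c_{i\pi(i)}=0$, this is impossible because $T_{\pi(i)}\cap T_j=\emptyset$. If $c_{i\pi(i)}=1$, it would give $c_{ij}=0$, contradicting the optimality of $\pi$. ∎

Thus $K$ is an interval. Every value of the lower convex envelope of $\mathrm{OPT}$ is a value of $\mathrm{OPT}$ or lies on a chord, so $\mathrm{OPT}$ is within a factor 2 of that envelope for $k$-median and a factor 5 for $k$-means. The proof is constructive and applies equally to suboptimal inputs, which gives the bi-point rounding announced above.

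**Remark.** The size bounds must not vary with $k$. Take $p=1$ and six groups of coincident points at mutual distance 1, two of size $n/3$ and four of size $n/12$. With the bounds $n/(2k)$ and $2n/k$ used in the experiments of [5], the cost is zero for $k=6$ and $k=8$. It is positive for $k=7$, where zero cost would require two centers in each large group and hence eight in all.

## 4 Total Oscillation

Theorem 5 leaves room for many maxima, each of constant height. We now rule this out for $k$-median and $k$-means.

Let $k^*$ minimize $\mathrm{OPT}$ over $K$. For $k\ne k^*$, let $\hat k$ be the neighbor of $k$ in the direction of $k^*$. If $\mathrm{OPT}(k^*)=0$, Theorem 1 gives $\mathrm{OPT}(\hat k)\le\mathrm{OPT}(k)$ for all $k\neq k^*$, so the curve is unimodal. Otherwise, define
$$\mathrm{Osc}=\sum_{k\in K\setminus\{k^*\}}\left(\ln\frac{\mathrm{OPT}(\hat k)}{\mathrm{OPT}(k)}\right)^{+}.$$
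This is the total amount climbed, on a logarithmic scale, when walking from both ends of $K$ to $k^*$.

**Theorem 6.** *On every instance with $\mathrm{OPT}(k^*)>0$, we have $\mathrm{Osc}\le2\pi^2/3$ for $k$-median and $\mathrm{Osc}\le4\pi^2$ for $k$-means.*

The proof uses both directions of Theorem 1. Far from $k^*$, the curve can only climb slowly. Near $k^*$ it can only descend slowly, and it must eventually lose whatever it has climbed.

*Proof.* Fix one side of $k^*$. Let $\phi(s)$ be the optimal norm at distance $s$ from $k^*$ on that side, scaled so that $\phi(0)=1$. Then $\phi\ge1$.

Let $s\ne t$, and let $s'$ be the neighbor of $s$ in the direction of $t$. We claim that
$$\phi(s')-\phi(s)\le\frac{2z\,\phi(t)^z}{|s-t|}. \tag{2}$$
For $z=1$ this is Theorem 1 with $\theta=1/|s-t|$. For $z=2$, the theorem gives
$$2\phi(s)\big(\phi(s')-\phi(s)\big)\le\phi(s')^2-\phi(s)^2\le\frac{4\phi(s)\phi(t)+4\phi(t)^2}{|s-t|},$$
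and (2) follows because $\phi(s),\phi(t)\ge1$.

For $s\ge1$, put $\Delta_s=\phi(s-1)-\phi(s)$. For $h>1$, put
$$U(h)=\sum_{s\ge1:\ \phi(s)\le h}\Delta_s^+.$$
Fix $h$, let $H=h^z$, and let $D$ be the largest index with $\phi(D)\le h$. For $1\le s\le D$, apply (2) from $s$ toward $0$ and from $s-1$ toward $D$. This gives $-y_s\le\Delta_s\le x_s$, where
$$x_s=\frac{2z}{s},\qquad y_s=\frac{2zH}{D-s+1}.$$
On $[-y_s,x_s]$ the positive part lies below its chord, so
$$\Delta_s^+\le\frac{x_sy_s}{x_s+y_s}+\lambda_s\Delta_s,\qquad\text{where}\quad\lambda_s=\frac{x_s}{x_s+y_s}=\frac{D-s+1}{D-s+1+Hs}.$$
The weights $\lambda_s$ decrease to $\lambda_{D+1}=0$. Summation by parts therefore gives
$$\sum_{s=1}^D\lambda_s\Delta_s=\sum_{s=1}^D(\lambda_s-\lambda_{s+1})\big(1-\phi(s)\big)\le0.$$
It follows that
$$U(h)\le\sum_{s=1}^D\frac{2zH}{(H-1)s+D+1}\le\int_0^{D+1}\frac{2zH\,ds}{(H-1)s+D+1}=\frac{2zH\ln H}{H-1}.$$

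Since $\ln(1+x)\le x$, this side contributes at most
$$z\sum_{s\ge1}\frac{\Delta_s^+}{\phi(s)}=z\int_1^\infty\frac{U(h)}{h^2}\,dh\le2z^3\int_0^1\frac{-\ln t}{1-t^z}\,dt=2z^3\sum_{r\ge0}\frac1{(zr+1)^2}$$
to $\mathrm{Osc}$, where we substituted $t=1/h$. The last expression is $\pi^2/3$ for $z=1$ and $2\pi^2$ for $z=2$. Adding the two sides completes the proof. ∎

Say that an instance has *$m$ peaks of height $\epsilon$* if there are $k_0<k_1<\dots<k_{2m}$ in $K$ such that, for every odd $i$,
$$\mathrm{OPT}(k_i)\ge(1+\epsilon)\max\{\mathrm{OPT}(k_{i-1}),\mathrm{OPT}(k_{i+1})\}>0.$$

**Corollary 7.** *If an instance has $m$ peaks of height $\epsilon>0$, then $m\ln(1+\epsilon)\le2\pi^2/3$ for $k$-median and $m\ln(1+\epsilon)\le4\pi^2$ for $k$-means.*

*Proof.* If $\mathrm{OPT}(k^*)=0$, there are no peaks. Otherwise, a peak $k_i<k^*$ contributes at least $\ln(1+\epsilon)$ to $\mathrm{Osc}$ through the steps from $k_{i-1}$ to $k_i$. A peak $k_i>k^*$ does so through the steps from $k_{i+1}$ to $k_i$. These sets of steps are disjoint. ∎

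## 5 Structure of Extremal Instances

In this section we construct instances that match our bounds, beginning with the two sum objectives.

**Theorem 8.** *For every $p\ge1$, the following hold on tree metrics.*

*(a) For all $A,B>0$ and every integer $g\ge2$, there are a $k$-median instance and $a,b$ with $b-a=g-1$ such that*
$$\mathrm{OPT}(k)=\min\Big\{A+2B\,\frac{k-a}{g},\ B+2A\,\frac{b-k}{g}\Big\}\qquad(a\le k\le b).$$

*(b) Every finite positive convex sequence occurs as consecutive values of $\mathrm{OPT}$ for $k$-median.*

*(c) For all $m\ge1$ and odd $g\ge3$, some instance has $m$ peaks of height $(1-1/g)/m$ for $k$-median and of height $2(1-1/g)/m$ for $k$-means.*

Letting $g\to\infty$ in (a) shows that the first bound of Theorem 5(a) is asymptotically exact for all $A$, $B$ and $\theta$. At $\theta=\frac12$, so are the bounds $A+B$ and $2E$. Part (c) matches Corollary 7 up to a constant factor for small $\epsilon$.

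The instances are built from *spiders*. A spider with parameters $(g,\alpha,\beta)$ has a hub and $g$ legs. On each leg there is a single *stray* point at distance $\alpha>0$ from the hub, and a leaf at distance $\beta>0$ beyond the stray. The hub and the leaves are *sites*, each holding many coincident points. We choose their sizes so that a leaf needs one more point to support an extra center, while the hub needs $g$. The strays can then support one extra center or $g$ extra centers cheaply, and anything in between requires further movement. Define
$$F(s)=\min\{g\alpha+2\beta s,\ g\beta+2\alpha(g-1-s)\}\qquad(0\le s\le g-1).$$

**Lemma 9.** *Given $p$ and finitely many triples $(g_r,\alpha_r,\beta_r)$ with $g_r\ge2$, there are a tree instance and an integer $k_0$ such that the $k$-median cost satisfies*
$$\mathrm{OPT}(k_0+s)=p\cdot\min\Big\{\sum_rF_r(s_r):\ \sum_r s_r=s\Big\}\qquad\Big(0\le s\le\sum_r(g_r-1)\Big).$$

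*Proof.* Let $Z=\sum_r\max_sF_r(s)$, and let $\eta$ be the smallest of the $\alpha_r$ and $\beta_r$. Choose an integer $q\ge p+\max_r g_r$ with $(q-1)\eta>2Z$. Set $\ell=pq$ and $L=p(q+1)$. Build one spider for each triple, and join the hubs in a path by edges of integer length greater than $2pZ$.

Give each leaf the *gap* $w=1$ and the hub of spider $r$ the gap $w=g_r$. A site with gap $w$ holds $(q-w)(q+1)$ points. Call it *low* if it has $q-w$ centers and *high* if it has $q-w+1$. A low site has room for exactly as many copies as its own points supply. A high site must import at least $pw$ copies net, because $(q-w+1)q=(q-w)(q+1)+w$.

*Irregular clusterings.* Call a clustering *regular* if no copy leaves its spider, no stray is a center, and every site is low or high. A copy that leaves its spider costs more than $2pZ$. A center at a stray, or a site with any other number of centers, forces at least $p(q-1)$ copies to travel distance at least $\eta$. So every irregular clustering costs more than $2pZ$.

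*Lower bound.* Consider one spider in a regular clustering, and suppose it has $s+1$ high sites. Let $py_i$ be the net import of leaf $i$. The net flow from stray $i$ to the hub is then $p(1-y_i)$, so the spider costs at least
$$p\sum_{i=1}^g\big(\beta|y_i|+\alpha|1-y_i|\big).$$
A high leaf has $y_i\ge1$, and its term is $\beta+(\alpha+\beta)(y_i-1)$. A low leaf has $y_i\le0$, and its term is $\alpha+(\alpha+\beta)|y_i|$. The hub imports $p(g-\sum_iy_i)$. There are two cases.

- The hub is high. Then $s$ leaves are high and $\sum_iy_i\le0$. Hence some leaf is low, and the low leaves have $\sum|y_i|\ge s$. The cost is at least $p(g\alpha+2\beta s)$.
- The hub is low. Then $s+1$ leaves are high and $\sum_iy_i\ge g$. Hence some leaf is high, and the high leaves have $\sum(y_i-1)\ge g-1-s$. The cost is at least $p(g\beta+2\alpha(g-1-s))$.

In both cases $0\le s\le g-1$.

*Upper bound.* Both costs are attained. Let each high leaf take its own stray. In the first case, send the other strays to the hub, together with $s$ points from one low leaf. In the second case, send the other strays to one high leaf.

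A site with $\kappa$ centers now serves between $\kappa q$ and $\kappa(q+1)$ points, and $\kappa\ge p$. Put its centers at distinct points of the site and deal out the copies cyclically, with the $p$ copies of each point consecutive. Each point receives $p$ distinct centers, and all loads lie in $[\ell,L]$.

The lemma follows, where $k_0$ is the number of centers when each spider has exactly one high site. ∎

*Proof of Theorem 8.* For (a), use one spider with $\alpha=A/(pg)$ and $\beta=B/(pg)$.

For (b), let the sequence be $h_0,\dots,h_t$, where we may assume $t\ge1$. Put $\delta_r=h_r-h_{r-1}$ and $\mu=\frac1t\min_s h_s$. Use $t$ spiders with $g_r=2$ and
$$2p\alpha_r=\mu+(-\delta_r)^+,\qquad 2p\beta_r=\mu+\delta_r^+.$$
Then $p\sum_rF_r(0)=h_0$ and $pF_r(1)-pF_r(0)=\delta_r$. Since the $\delta_r$ are nondecreasing, Lemma 9 gives $\mathrm{OPT}(k_0+s)=h_s$.

For (c), use $m$ spiders with parameters $(g,1,1)$, and put $k_i=k_0+i(g-1)/2$. Here $F(s)=g+2\,\mathrm{dist}(s,(g-1)\mathbb Z)$. For even $i$, there is a solution in which the strays travel distance 1 and nothing else moves, so both objectives are at most $pmg$. For odd $i$, subadditivity of the distance to $(g-1)\mathbb Z$ shows that the $k$-median cost is at least $p(mg+g-1)$.

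For $k$-means at odd $i$, note that all distances are integers, and that $x^2\ge2x$ for every integer $x\ne1$. In a regular clustering, only the $pmg$ copies of strays can travel distance exactly 1. Its $k$-means cost is therefore at least
$$2p(mg+g-1)-pmg=p\big(mg+2(g-1)\big).$$
An irregular clustering has $k$-means cost at least its $k$-median cost. This exceeds $2pZ=2pm(2g-1)$, which is larger still. ∎

**$k$-center:** The argument of Section 4 needs the cost of resizing to be spread over many steps, and a maximum of distances cannot be spread in this way. In fact, within a factor 2 the $k$-center curve is completely unrestricted. Our construction is a weighted variant of the backbone and dispersion construction of [5].

**Theorem 10.** *Every finite sequence in $[1,2]$ occurs as consecutive values of $\mathrm{OPT}$ for $k$-center, with $p=1$ and lower bounds only.*

*Proof.* Let the sequence have length $t$, and index it as $(r_k)_{k\in I}$ with $I=\{10t+1,\dots,11t\}$. Let $w$ be a sufficiently large multiple of $\prod_{k\in I}k$.

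The instance consists of a set $X=\{x_{k,i}:k\in I,\ i\in[k]\}$ and a set $Y$ of $2w$ points. We call $\{x_{k,1},\dots,x_{k,k}\}$ *layer $k$*. Each $y\in Y$ has a coordinate $y_k\in[k]$ for every $k\in I$. Among the first $w$ points, all coordinate vectors occur equally often. The other $w$ points form a row, which coordinate $k$ cuts into $k$ equal consecutive blocks.

Set $d(y,x_{k,y_k})=r_k$. Distinct points of $X$ are at distance 1, and all other pairs of distinct points are at distance 2. This is a metric because all nonzero distances lie in $[1,2]$. Set $\ell=2w/(11t)$ and $L=n$.

Opening layer $k$ gives each center $2w/k\ge\ell$ points of $Y$ at distance $r_k$, and $X$ can be assigned arbitrarily. Hence $\mathrm{OPT}(k)\le r_k$.

Suppose a balanced clustering with $k$ centers has radius $\rho<r_k$. A point of $Y$ has at most $t+1<\ell$ points within distance $\rho$, so all centers lie in $X$. Some layer $j$ with $r_j\le\rho$ is entirely open. Otherwise we could choose an unopened point in each such layer, and a point of $Y$ with those coordinates would have no center within distance $\rho$.

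Since $r_j<r_k$, we have $j\ne k$. So there is a further center $x_{k',i}$ besides these $j$. Its block in the row has length $w/k'\le2w/j$, and so meets at most three blocks of layer $j$. Take three centers of layer $j$ whose blocks cover it. Together with $x_{k',i}$, they have at most
$$3\cdot\frac{2w}{j}+\frac{w}{k'}+|X|\le\frac{7w}{10t}+|X|<\frac{8w}{11t}=4\ell$$
points within distance $\rho$. These four centers cannot all meet the lower bound, a contradiction. ∎

## 6 Elastic Clustering

We return to the system of [5] and let the number of machines change over time. Because Theorem 1 produces nested center sets, machines can be added and removed without relocating any remaining center. We apply the doubling scheme of [3, 10], starting from the best value of $k$ and working outward in both directions.

**Theorem 11.** *Given a balanced clustering $\mathcal B_k$ with $k$ centers for each $k\in K$, one can compute in polynomial time balanced clusterings $\mathcal C_k$ with $k$ centers, for all $k\in K$, whose center sets are nested and which satisfy $\|\mathcal C_k\|\le8\|\mathcal B_k\|$.*

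*Proof.* Write $h_k=\|\mathcal B_k\|$, let $k^*$ minimize $h_k$, and let $\gamma$ be the smallest positive $h_k$. (If there is none, take $\gamma=1$.) Put $t_0=h_{k^*}$, and put $t_j=2^j\gamma$ for $j\ge1$. We treat $k>k^*$, as the other side is symmetric.

Let $k_{-1}=k^*$ and $\mathcal C_{k^*}=\mathcal B_{k^*}$. For $j=0,1,\dots$, let $k_j$ be the largest $k\in K$ with $h_k\le t_j$. If $k_j>k_{j-1}$, apply Theorem 1 to $\mathcal C_{k_{j-1}}$ and $\mathcal B_{k_j}$. This defines $\mathcal C_k$ for $k_{j-1}<k\le k_j$, and by induction
$$\|\mathcal C_k\|\le t_0+2(t_0+\dots+t_j).$$
For $j=0$, this is $3t_0\le3h_k$. For $j\ge1$, it equals $3t_0+4t_j-4\gamma$, which is at most $4t_j$ because $t_0\le\gamma$. Finally, $k>k_{j-1}$ implies $h_k>t_{j-1}$, and hence $h_k\ge t_j/2$. ∎

With optimal inputs, the ratio is 8 for $k$-median and $k$-center, and 64 for $k$-means. With the 6-approximation for balanced fault-tolerant $k$-center from [5], we obtain ratio 48 in polynomial time.

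Data movement is also limited. By Lemma 4, as $k$ runs through all of $K$, each point exchanges a machine $O(p(1+\log\Gamma))$ times, where $\Gamma$ is the ratio of the largest $h_k$ to the smallest positive one.

## 7 Conclusion

Balanced clustering can have any number of local maxima in $k$, but their heights are tightly constrained. The $k$-median curve is convex up to the optimal factor 2, and both sum objectives have bounded total oscillation. Of the three objectives, only $k$-center can oscillate with constant relative height indefinitely. The upper bounds all come from one matching procedure, which also lets a balanced, replicated system change its size while keeping its centers.

Three constants remain undetermined. The worst ratio of the $k$-means curve to its convex envelope lies between 3 (Theorem 8(c) with $m=1$) and 5. The constants in Theorem 6 may not be optimal. For $k$-center with $p\ge2$ and distinct centers, we bound a peak by a factor 3 and do not know whether 2 suffices.
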